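\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{ass}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{A Short Proof of the Minimax Rate of $Q$ Learning with Nearest Neighbors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhao and Lai \cite{zl} proposed an offline and an online nearest neighbor $Q$ learning method for Markov decision processes with a $d$ dimensional state space. Their main results are the sample complexities $\tilde O(\epsilon^{-(d+2)}(1-\gamma)^{-(d+2)})$ and $\tilde O(\epsilon^{-(d+2)}(1-\gamma)^{-(d+3)})$. We give a short proof of these results. All four theorems of \cite{zl}, for bounded and unbounded state spaces, follow in a few lines each from a single one-step inequality. The proof uses fewer assumptions and holds for finite samples. It also closes two gaps in the original argument: it accounts for the dependence between the neighbor sets and the noise, and its constants do not depend on $\gamma$.
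\end{abstract}

\section{Introduction}

From $T$ independent samples, nearest neighbor regression recovers a Lipschitz function of $d$ variables with uniform error $\tilde O(T^{-1/(d+2)})$ \cite{jiang}, and this rate is optimal \cite{stone}. Estimating the optimal $Q$ function of a Markov decision process (MDP) from one trajectory is harder for two reasons. The regression targets contain earlier estimates. In addition, each state is both a design point and a part of the preceding target.

Zhao and Lai \cite{zl} introduced two methods that attain the same rate in this setting. Their analysis uses thirteen lemmas. It treats the offline and online methods separately, and then treats each of them again for unbounded state spaces.

In this paper, we reduce the analysis to one inequality (Lemma \ref{lem:step}). As in \cite{zl}, the error is split into bias, noise and propagated error. Our contributions are the three elementary facts that control this splitting, and the way in which they are combined.
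\begin{itemize}
\item The oscillation of $Q^*$ in the state is bounded independently of $\gamma$ (Lemma \ref{lem:reg}). Distant neighbors thus cause only a bounded bias, so no tail estimate for neighbor distances is needed.
\item If time is split into $O(\ln T)$ residue classes, then each class is close to a regression problem with independent design. This gives one noise bound for all windows and all neighbor counts (Lemma \ref{lem:noise}).
\item To find $k$ close neighbors, it suffices to find one in each of $k$ time intervals (Lemma \ref{lem:visit}). No concentration bound for visit counts is needed.
\end{itemize}

\section{Related Work}

\textbf{$Q$ learning with nearest neighbors.} Gordon \cite{gordon} showed that value iteration remains a contraction when it is combined with local averaging. Shah and Xie \cite{sx} obtained a sample complexity of order $\epsilon^{-(d+3)}$ from a single trajectory. Shrestha et al.\ \cite{dac} analyzed an offline nearest neighbor method in terms of the coverage of a given dataset. More recently, Wang \cite{wang} proved almost sure convergence of an online kernel method. The closest work is \cite{zl}, from which we take the algorithms, their parameters, the statements and the error decomposition. We know of no other proof of its theorems.

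\textbf{Nonparametric regression and dependent data.} Counting neighbor sets by bisecting hyperplanes is taken from \cite{jiang,zl}. Cutting a sample into $k$ parts to bound neighbor distances is a device from \cite[Ch.~6]{gkkw}, and our selection of disjoint balls is Vitali's. Neighbor distances for dependent samples are also studied in \cite{ghl}. Comparing well separated observations with independent ones is the blocking method \cite{yu}, which we carry out with Doeblin's decomposition \cite[Ch.~16]{mt}.

\textbf{Oscillation of value functions.} In a finite MDP, the oscillation of the optimal value is controlled by the diameter \cite{joa}. Lemma \ref{lem:reg} is a continuous counterpart, in which the Lipschitz condition replaces the ability to reach an exact state.

\section{Preliminaries}

The MDP has states $\mathcal S\subset\mathbb R^d$, a finite action set $\mathcal A$, transition density $p$, mean reward $r$ and discount factor $\gamma\in(0,1)$. A policy $\pi$ generates $S_1,A_1,R_1,\ldots,S_T,A_T,R_T,S_{T+1}$ from any initial law, and $R_j=r(S_j,A_j)+W_j$. Let $Z_j=(S_j,A_j)$, and let $\mathcal F_j$ be the history up to and including $Z_j$. Then $(Z_j)$ is a Markov chain with respect to $(\mathcal F_j)$. Write $Pf(s,a)=\int f(y)p(y|s,a)dy$ and $V=\max_aQ^*(\cdot,a)$. The optimal $Q$ function satisfies
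\begin{equation}\label{eq:bellman}
Q^*=r+\gamma PV .
\end{equation}

The following assumptions come from \cite{zl}. Here $p_\pi^m$ is the $m$ step transition density under $\pi$, $B(s,\rho)$ is a closed ball, and $v_d$ is the volume of the unit ball.

\begin{ass}\label{ass:main}
For all $s,s',y\in\mathcal S$, $a\in\mathcal A$ and $\lambda\in\mathbb R$:

(a) $0\le r(s,a)\le R$ and $|r(s,a)-r(s',a)|\le L_r\norm{s-s'}$;

(b) $\mathbb E[e^{\lambda W_j}|\mathcal F_j]\le e^{\lambda^2\sigma^2/2}$;

(c) $|p(y|s,a)-p(y|s',a)|\le L_p(y)\norm{s-s'}$, where $\int L_p\le C_p$;

(d) $\pi(a|s)\ge\pi_0>0$.
\end{ass}

\begin{ass}\label{ass:bounded}
(Bounded case) For all $s,y\in\mathcal S$, $a\in\mathcal A$ and $\rho\le D$:

(e) $p_\pi^m(y|s,a)\ge c>0$;

(f) $\mathrm{vol}(B(s,\rho)\cap\mathcal S)\ge\alpha v_d\rho^d$.
\end{ass}

\begin{ass}\label{ass:tail}
(Unbounded case) Let $g(y)=\inf_sp_\pi^m(y|s)$. For all $s\in\mathcal S$, $a\in\mathcal A$ and $\rho\le D$:

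(e') $\int p(y|s,a)g^{-1/d}(y)dy\le C_g$;

(f') $\int_{B(s,\rho)}g\ge\alpha v_d\rho^dg(s)$.
\end{ass}

We have omitted three conditions of \cite{zl} that are not needed: the covering bound (g), the second inequality of (e'), and the moment bound (g').

The assumptions may be stated in any norm, since changing the norm only changes their constants. Nearest neighbors are Euclidean, as in the proofs of \cite{zl}, so we take $\norm{\cdot}$ to be Euclidean. Section \ref{sec:norm} treats neighbors in other norms.

Given an interval $J\subset\{1,\ldots,T\}$ and a pair $(s,a)$, order $\{j\in J:A_j=a\}$ by $\norm{S_j-s}$, breaking ties by index. We call any nonempty initial segment of this list a \emph{neighbor set}. If an algorithm asks for more neighbors than the list contains, a case left unspecified in \cite{zl}, the neighbor set is \emph{undefined} and the estimate takes its initial value $0$.

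Throughout, $T\ge3$ and $\theta=1/(d+2)$. Constants depend only on $d$, $|\mathcal A|$, the constants in the assumptions, and those implicit in $k\asymp T^{2\theta}$. \emph{They never depend on $\gamma$ or $T$.} The value of $C$ may change from line to line.

\section{Offline Method}

Let $\mathcal N(s,a)$ be the neighbor set of size $k$ in $\{1,\ldots,T\}$. Starting from zero, the offline method of \cite{zl} iterates the equations
\begin{equation}\label{eq:offline}
q(s,a)=\frac1k\sum_{j\in\mathcal N(s,a)}Q(j),\qquad Q(j)=R_j+\gamma\max_aq(S_{j+1},a).
\end{equation}
The induced map on $Q\in\mathbb R^T$ is a $\gamma$-contraction in the maximum norm. Hence the iterates converge to the unique solution $(q,Q)$ of \eqref{eq:offline}.

\begin{thm}\label{thm:offline}
Suppose that Assumptions \ref{ass:main} and \ref{ass:bounded} hold and $k\asymp T^{2/(d+2)}$. With probability at least $1-C/T$,
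\[
\norm{q-Q^*}_\infty\le\frac{C}{1-\gamma}T^{-\frac1{d+2}}\ln T .
\]
\end{thm}

The proof is in Appendix \ref{app:offline}. It follows that $\tilde O(\epsilon^{-(d+2)}(1-\gamma)^{-(d+2)})$ samples give accuracy $\epsilon$. For unbounded state spaces, the error is averaged against the stationary density $f_\pi$.

\begin{thm}\label{thm:tail}
Suppose that Assumptions \ref{ass:main} and \ref{ass:tail} hold and $k\asymp T^{2/(d+2)}$. Then
\[
\int\mathbb E\Big[\max_a|q(s,a)-Q^*(s,a)|\Big]f_\pi(s)ds\le\frac{C}{1-\gamma}T^{-\frac1{d+2}}\ln T .
\]
\end{thm}

The proof is in Appendix \ref{app:tail}.

\section{Online Method}

Let $\beta=\gamma^{(d+2)/(d+3)}$ and $k(t)=\lceil((1-\beta)t)^{2/(d+2)}\rceil$. Let $\mathcal N_t(s,a)$ be the neighbor set of size $k(t)$ in the window $\{j:\beta t\le j<t\}$. At time $t$, the online method of \cite{zl} sets
\begin{equation}\label{eq:online}
q_t(s,a)=\frac1{k(t)}\sum_{j\in\mathcal N_t(s,a)}Q(j),\qquad Q(t)=R_t+\gamma\max_aq_t(S_{t+1},a).
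\end{equation}

\begin{thm}\label{thm:online}
Suppose that Assumptions \ref{ass:main} and \ref{ass:bounded} hold. With probability at least $1-C/T$, for all $t\le T$,
\[
\norm{q_t-Q^*}_\infty\le C(1-\gamma)^{-\frac{d+3}{d+2}}t^{-\frac1{d+2}}\ln T .
\]
\end{thm}

The proof is in Appendix \ref{app:online}. Taking $t=T$ gives Theorem 3 of \cite{zl} and the sample complexity $\tilde O(\epsilon^{-(d+2)}(1-\gamma)^{-(d+3)})$. The statement in \cite{zl} refers to Assumption \ref{ass:tail}. This is a misprint: the proof there uses Assumption \ref{ass:bounded}, and the text notes that uniform convergence fails in the unbounded case.

\begin{thm}\label{thm:onlinetail}
Suppose that Assumptions \ref{ass:main} and \ref{ass:tail} hold. For every $\gamma\in(0,1)$,
\[
\int\mathbb E\Big[\max_a|q_T(s,a)-Q^*(s,a)|\Big]f_\pi(s)ds\le C(1-\gamma)^{-\frac{d+3}{d+2}}T^{-\frac1{d+2}}\ln T .
\]
\end{thm}

The proof is in Appendix \ref{app:onlinetail}.

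\section{Discussion}

\subsection{Comparison with \cite{zl}}

\begin{itemize}
\item Steps removed. We need no Chernoff bound for dependent visit counts and no online copies of the offline lemmas. The online induction needs no burn-in time, which in \cite{zl} puts a further factor $\ln T$ into the constant. The six lemmas that \cite{zl} adds for unbounded spaces are replaced by one more use of Lemma \ref{lem:noise}.

\item Random neighbor sets. Lemmas 3 and 4 of \cite{zl} multiply a tail bound for a fixed index set by the number of realized neighbor sets. This is valid if the noise stays centered and subgaussian given all design points. On a trajectory it need not, because the noise at time $j$ contains $V(S_{j+1})$ and $S_{j+1}$ is a design point. The residue classes in Lemma \ref{lem:noise} make the union bound valid.

\item Dependence on $\gamma$. The quantities $L$ and $\sigma_U$ of \cite{zl} grow like $1/(1-\gamma)$, but are absorbed into the final constants. Keeping track of them there costs another factor $1/(1-\gamma)$ in the error. Lemma \ref{lem:reg} shows that the stated powers of $1-\gamma$ are nevertheless correct.
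\end{itemize}

\subsection{Neighbors in other norms}\label{sec:norm}

Euclidean geometry enters only through the polynomial count of initial segments in Lemma \ref{lem:noise}. Suppose that the balls of another norm have finite VC dimension $v$, as for $\ell_1$ and $\ell_\infty$. By Sauer's lemma \cite{sauer}, they cut out at most $(T+1)^v$ subsets of $T$ points. An initial segment is determined by $J$, $a$, the subsets cut out by an open and a closed ball, and the index at which ties are cut. The count is then at most $|\mathcal A|T^3(T+1)^{2v}$, and all four theorems hold with constants that also depend on $v$.

Some condition on the norm used by the algorithm is necessary. The following example plays no part in the proofs of the theorems.

\begin{prop}
Theorem \ref{thm:offline} fails if neighbors are taken in a suitable norm on $\mathbb R^4$.
\end{prop}
\begin{proof}
There is a convex body $K\subset\mathbb R^3$ whose translates shatter arbitrarily large finite sets \cite[Example 4]{nt}. Use the norm whose unit ball is the convex hull of $K\times\{1\}$ and $(-K)\times\{-1\}$. Its balls also shatter arbitrarily large sets, inside the hyperplane $x_4=1$.

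Let $T_n=4^n$, and choose disjoint cubes $E_n\subset[0,1]^4$ of volume at most $T_n^{-2}$. By scaling, there are $T_n^3$ points shattered by finitely many balls in the interior of $E_n$. Enlarge these balls slightly. Each point then has a small neighborhood that lies inside the balls that contained the point and outside the others. Take these neighborhoods disjoint and of equal volume, and let $f_n$ be the uniform density on their union.

Consider one action, $r=0$, independent fair signs $W_j$, and independent states with density $\frac12+\sum_{n\ge1}2^{-n-1}f_n$ on $[0,1]^4$. Assumptions \ref{ass:main} and \ref{ass:bounded} hold, and $Q^*=0$. Take $T=T_n$, so that $k\asymp2^{2n/3}$. With probability tending to one, all samples in $E_n$ come from $f_n$, they lie in distinct neighborhoods, and at least $2^{n-3}\ge k$ of them have $W_j=1$. Some ball then contains exactly $k$ samples, all with reward $1$. At its center, \eqref{eq:offline} gives $1\le(1+\gamma)\norm q_\infty$. Hence $\norm{q-Q^*}_\infty\ge1/2$.
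\end{proof}

\section{Conclusion}

The four convergence theorems of \cite{zl} are consequences of one inequality, which compares a nearest neighbor update with the Bellman equation. Solving it as a fixed point inequality gives the offline bounds, and solving it by induction gives the online bounds.

\appendices

\section{Auxiliary Lemmas}

Under Assumption \ref{ass:bounded}, put $g=c\mathbf 1_{\mathcal S}$ and $C_g=c^{-1/d}$. Under Assumption \ref{ass:tail}, keep $g$ and increase $m$ by one. Let $G$ be the measure on $\mathcal S$ with density $g$, and let $w=g^{-1/d}$. In both cases, for all $s$, $a$ and $\rho\le D$,
\begin{equation}\label{eq:G}
p_\pi^m(\cdot|s,a)\ge g,\qquad G(B(s,\rho))\ge\alpha v_d\big(\rho/w(s)\big)^d,\qquad Pw\le C_g .
\end{equation}
In particular, some state $s_0$ has $w(s_0)\le C_g$, and $\kappa=G(\mathcal S)$ lies in $(0,1]$ and is bounded below by a constant. The lemmas use only Assumption \ref{ass:main} and \eqref{eq:G}. In the bounded case, $w$ is simply a constant.

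The first lemma controls the regularity of $Q^*$ uniformly in $\gamma$.

\begin{lem}\label{lem:reg}
There is a constant $L$ such that $|Q^*(s,a)-Q^*(s',a)|\le L\min\{1,\norm{s-s'}\}$ for all $s,s',a$.
\end{lem}
\begin{proof}
Let $h=V-\inf V$ and $H=\sup h<\infty$. By \eqref{eq:bellman} and Assumption \ref{ass:main}(a) and (c),
\begin{equation}\label{eq:lip}
|Q^*(s,a)-Q^*(s',a)|\le\min\{R+H,\ (L_r+C_pH)\norm{s-s'}\},
\end{equation}
and the same bound holds for $|h(s)-h(s')|$. It suffices to bound $H$.

Both terms of $Q^*-PV=r-(1-\gamma)PV$ lie in $[0,R]$, so
\begin{equation}\label{eq:drift}
\big|h(s)-\max_aPh(s,a)\big|\le R .
\end{equation}
Thus the expectation of $h$ grows by at most $R$ per step. Running $m$ steps from $s$ gives $\int h\,dG\le h(s)+mR$. Since $\inf h=0$, we get $\int h\,dG\le mR$.

Let $\rho=\min\{D,1/(4C_p)\}$ and $\eta=\alpha v_d(\rho/(4C_g))^d$. If $w(y)\le4C_g$, then $G(B(y,\rho))\ge\eta$, so this ball contains a state at which $h\le mR/\eta$. By \eqref{eq:lip}, $h(y)\le mR/\eta+L_r\rho+H/4$. By Markov's inequality, from any $(s,a)$ the next state has $w>4C_g$ with probability at most $1/4$. Hence \eqref{eq:drift} gives
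\[
H\le R+(mR/\eta+L_r\rho+H/4)+H/4 ,
\]
and so $H\le2(R+mR/\eta+L_r\rho)$.
\end{proof}

The second lemma bounds the noise over all neighbor sets at once.

\begin{lem}\label{lem:noise}
Let $U_j$ be $\mathcal F_{j+1}$-measurable, with $\mathbb E[e^{\lambda U_j}|\mathcal F_j]\le e^{\lambda^2\tau^2/2}$ for all $\lambda\in\mathbb R$. With probability at least $1-C/T$, every neighbor set $I$ satisfies
\[
\Big|\frac1{|I|}\sum_{j\in I}U_j\Big|\le\frac{C\tau\ln T}{\sqrt{|I|}} .
\]
\end{lem}
\begin{proof}
By \eqref{eq:G}, the $m$ step kernel of $(Z_j)$ is a mixture $\kappa\Pi+(1-\kappa)M$ of Markov kernels, where $\Pi$ does not depend on the starting point. In its $i$-th power, only the term $(1-\kappa)^iM^i$ depends on the starting point. Take $i=\lceil2\kappa^{-1}\ln T\rceil$ and $\ell=mi+1\le C\ln T$. Then, for a fixed probability measure $\nu$,
\begin{equation}\label{eq:doeblin}
\Prob(Z_{j+\ell}\in\cdot\,|\mathcal F_{j+1})\ge(1-T^{-2})\nu .
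\end{equation}

Fix a residue class $\Gamma=\{j_1<j_2<\cdots\}$ of $\{1,\ldots,T\}$ modulo $\ell$. Write the law $\mu$ of $(Z_{j_1},U_{j_1},Z_{j_2},U_{j_2},\ldots)$ as a product of successive conditional laws. Those of the $U$'s are subgaussian with parameter $\tau^2$, and we choose versions for which this holds everywhere. Replace those of $Z_{j_2},Z_{j_3},\ldots$ by $\nu$, and call the resulting law $\tilde\mu$. By \eqref{eq:doeblin}, $\mu\ge(1-T^{-2})^{|\Gamma|}\tilde\mu$. Taking complements, every event $E$ satisfies
\begin{equation}\label{eq:compare}
\mu(E)\le\tilde\mu(E)+|\Gamma|T^{-2}.
\end{equation}
Under $\tilde\mu$, we may draw all the $Z$'s first and then draw the $U$'s in order from their conditional laws. So, given the $Z$'s, the sum of $U_j$ over any fixed $I'\subset\Gamma$ is subgaussian with parameter $\tau^2|I'|$.

If $I$ is a neighbor set for $(J,s,a)$, then $I\cap\Gamma$ is an initial segment of $\{j\in J\cap\Gamma:A_j=a\}$, ordered by distance to $s$. The family of all such segments depends only on $(Z_j)_{j\in\Gamma}$. The order is determined by the signs of the affine functions $s\mapsto\norm{S_j-s}^2-\norm{S_{j'}-s}^2$. Since $N$ affine functions on $\mathbb R^d$ have at most $(2N+1)^d$ sign patterns, there are at most $T^{2d}$ orders. Choosing $J$, $a$ and the length gives at most $|\mathcal A|T^{2d+3}$ nonempty segments.

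Apply the subgaussian tail bound and a union bound under $\tilde\mu$, given the $Z$'s, and then apply \eqref{eq:compare}. Outside an event of probability $(2|\mathcal A|+|\Gamma|)T^{-2}$, all neighbor sets $I$ satisfy
\[
\Big|\sum_{j\in I\cap\Gamma}U_j\Big|\le\tau\sqrt{2(2d+5)|I\cap\Gamma|\ln T}.
\]
Now sum over the nonempty classes. The failure probabilities add up to at most $(2|\mathcal A|+1)/T$, and $\sum_\Gamma\sqrt{|I\cap\Gamma|}\le\sqrt{\ell|I|}$ by the Cauchy--Schwarz inequality.
\end{proof}

The third lemma finds one nearby sample in each time interval.

\begin{lem}\label{lem:visit}
With probability at least $1-|\mathcal A|/T$, the following holds for all intervals $J\subset\{1,\ldots,T\}$ and all $s,a,\rho$. If $G(B(s,\rho))\ge8m\ln T/(\pi_0|J|)$, then some $j\in J$ has $A_j=a$ and $\norm{S_j-s}\le5\rho$.
\end{lem}
\begin{proof}
Fix $J$, and call a ball heavy if its $G$-mass is at least $\eta=8m\ln T/(\pi_0|J|)$. We may assume that $\eta\le1$, so $|J|\ge2m$. Since $g$ is integrable, the radii of heavy balls are bounded away from zero. Repeatedly select a heavy ball that is disjoint from those already selected and has radius at most twice the infimum available. This stops after at most $1/\eta\le T$ steps. Every heavy ball $B(s,\rho)$ meets a selected ball. The first one that it meets has radius at most $2\rho$, and so lies in $B(s,5\rho)$.

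It is therefore enough that each selected ball is visited with each action during $J$. At least $|J|/(2m)$ of the times $\min J+m,\ \min J+2m,\ldots$ lie in $J$. At each of them, given the history $m$ steps earlier, a specified visit occurs with probability at least $\pi_0\eta$. It never occurs with probability at most $e^{-\pi_0\eta|J|/(2m)}=T^{-4}$. A union bound over balls, actions and intervals finishes the proof.
\end{proof}

We now combine the three lemmas. For the online method, define
\[
n_t=(1-\beta)t,\qquad\delta_t=n_t^{-\theta}\ln T,\qquad b_t(s)=\min\{1,\delta_tw(s)\},\qquad e_t(s)=\max_a|q_t(s,a)-Q^*(s,a)| .
\]
For the offline method, take $n=T$ and drop the time index from $\delta,b,e,q,k$ and $\mathcal N$.

\begin{lem}\label{lem:step}
There is a constant $C_1$ such that, for either method, the following holds with probability at least $1-C/T$ for all $t\le T$ and all $s,a$. If $\mathcal N_t(s,a)$ is defined, then
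\begin{equation}\label{eq:step}
|q_t(s,a)-Q^*(s,a)|\le C_1\big(\delta_t+b_t(s)\big)+\frac\gamma{k(t)}\sum_{j\in\mathcal N_t(s,a)}e_j(S_{j+1}).
\end{equation}
Otherwise, the left hand side is at most $C_1\delta_t/(1-\gamma)$.
\end{lem}
\begin{proof}
Let $X_j=V(S_{j+1})-PV(Z_j)$. By Lemma \ref{lem:reg}, $V$ takes values in an interval of length $L$. By Hoeffding's lemma, $X_j$ satisfies the hypothesis of Lemma \ref{lem:noise} with $\tau=L/2$. We work on the events of Lemma \ref{lem:noise} for $(W_j)$ and $(X_j)$, and on the event of Lemma \ref{lem:visit}. Fix $t$ and omit it from the notation.

Suppose that $\delta\le\delta_0$ for a small constant $\delta_0$. Then $n$ is large and $k\asymp n^{2\theta}$. The window has $\lfloor n\rfloor$ elements, so it contains $k$ disjoint intervals of length at least $n^{d\theta}/C$. By \eqref{eq:G}, a ball around $s$ of radius $C_2\delta w(s)\le D$ has mass at least $\alpha v_dC_2^dn^{-d\theta}\ln T$. For a large constant $C_2$, Lemma \ref{lem:visit} thus applies to each of the $k$ intervals. Hence, if
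\begin{equation}\label{eq:cond}
\delta\le\delta_0\quad\text{and}\quad C_2\delta w(s)\le D,
\end{equation}
then $\mathcal N(s,a)$ is defined and its states lie within $5C_2\delta w(s)$ of $s$.

Decrease $\delta_0$ so that $C_2\delta_0C_g\le D$. Then \eqref{eq:cond} holds at $s_0$ whenever $\delta\le\delta_0$. Whether $\mathcal N(s,a)$ is defined does not depend on $s$, so it can be undefined only if $\delta>\delta_0$. In that case the error is $Q^*(s,a)\le R/(1-\gamma)\le(R/\delta_0)\delta/(1-\gamma)$.

If $\mathcal N(s,a)$ is defined, then by \eqref{eq:bellman} each of its elements $j$ satisfies
\[
Q(j)-Q^*(s,a)=\big[W_j+\gamma X_j\big]+\big[Q^*(S_j,a)-Q^*(s,a)\big]+\gamma\big[\max_{a'}q_j(S_{j+1},a')-V(S_{j+1})\big].
\]
We average over $j$ and bound the three brackets in absolute value. The average of the first is at most $C\ln T/\sqrt k\le C\delta$. The second is at most $C(\delta+b(s))$ by Lemma \ref{lem:reg}. Indeed, if \eqref{eq:cond} holds we use the distance bound, and if it fails then $\delta+b(s)$ exceeds a positive constant and we use the bound $L$. The third is at most $e_j(S_{j+1})$. This proves \eqref{eq:step}.
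\end{proof}

\section{Proof of Theorem \ref{thm:offline}}\label{app:offline}

Let $\Delta=\sup_se(s)$, which is finite. Since $b\le c^{-1/d}\delta$, on the event of Lemma \ref{lem:step} we have
\begin{equation}\label{eq:recoff}
\Delta\le\max\Big\{\frac{C\delta}{1-\gamma},\ C\delta+\gamma\Delta\Big\}.
\end{equation}
Hence $\Delta\le C\delta/(1-\gamma)$, where $\delta=T^{-\theta}\ln T$. \qed

\section{Proof of Theorem \ref{thm:tail}}\label{app:tail}

Apply Lemma \ref{lem:noise} also to $U_j=b(S_{j+1})-Pb(Z_j)$. Since $0\le b\le1$ and $Pb\le C_g\delta$, the average of $b(S_{j+1})$ over every defined $\mathcal N(s,a)$ is at most $C\delta$. Now let $\Delta=\sup_s(e(s)-C_1b(s))$. Substituting $e\le\Delta+C_1b$ into Lemma \ref{lem:step} gives \eqref{eq:recoff} again. So, with probability at least $1-C/T$,
\[
e(s)\le\frac{C\delta}{1-\gamma}+C_1\delta w(s)\qquad\text{for all }s.
\]
Stationarity and $Pw\le C_g$ give $\int wf_\pi\le C_g$. Thus this event contributes at most $C\delta/(1-\gamma)$ to the integral.

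On the remaining event, we use $|q|\le\max_j|R_j|/(1-\gamma)$, which follows from \eqref{eq:offline}. It gives $e\le(2R+\max_j|W_j|)/(1-\gamma)$. Since the $W_j$ are subgaussian, $\mathbb E\max_{j\le T}W_j^2\le C\ln T$. By the Cauchy--Schwarz inequality, this event contributes at most $C\sqrt{\ln T/T}/(1-\gamma)\le C\delta/(1-\gamma)$. \qed

\section{Proof of Theorem \ref{thm:online}}\label{app:online}

Let $\Delta_t=\sup_se_t(s)$. Since $b_t\le c^{-1/d}\delta_t$, on the event of Lemma \ref{lem:step} there is a constant $C_3$ such that
\begin{equation}\label{eq:recon}
\Delta_t\le\max\Big\{\frac{C_3\delta_t}{1-\gamma},\ C_3\delta_t+\gamma\max_{\beta t\le j<t}\Delta_j\Big\},
\end{equation}
where the second entry is absent if the window is empty. The choice of $\beta$ means that $\gamma=\beta^{1+\theta}$. Therefore $\gamma\le\beta$, and
\begin{equation}\label{eq:beta}
\gamma\delta_j\le\gamma\beta^{-\theta}\delta_t=\beta\delta_t\qquad\text{for }j\ge\beta t .
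\end{equation}
Since $1+\beta/(1-\beta)=1/(1-\beta)$, induction on $t$ gives
\[
\Delta_t\le\frac{C_3\delta_t}{1-\beta}=C_3(1-\beta)^{-\frac{d+3}{d+2}}t^{-\frac1{d+2}}\ln T .
\]
Finally, $1-\gamma=1-\beta^{1+\theta}\le1-\beta^2\le2(1-\beta)$. \qed

\section{Proof of Theorem \ref{thm:onlinetail}}\label{app:onlinetail}

Apply Lemma \ref{lem:noise} also to $U_j=b_j(S_{j+1})-Pb_j(Z_j)$. By \eqref{eq:beta}, $\gamma Pb_j\le C_g\delta_t$ for $j\ge\beta t$. So the average of $\gamma b_j(S_{j+1})$ over every defined $\mathcal N_t(s,a)$ is at most $C\delta_t$. By Lemma \ref{lem:step}, $\Delta_t=\sup_s(e_t(s)-C_1b_t(s))$ then satisfies \eqref{eq:recon}. The induction of Appendix \ref{app:online} gives, with probability at least $1-C/T$,
\[
e_T(s)\le\frac{C\delta_T}{1-\beta}+C_1\delta_Tw(s)\qquad\text{for all }s.
\]
Induction in \eqref{eq:online} also gives $|q_T|\le\max_j|R_j|/(1-\gamma)$. Taking expectations and integrating as in Appendix \ref{app:tail} bounds the average error by $C\delta_T/(1-\beta)$. Since $1-\gamma\le2(1-\beta)$, this is the claimed bound. \qed

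\end{document}
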